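# A converse theorem for two-sample permutation tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chung and Romano showed that the permutation distribution of a difference of asymptotically linear estimators has a nonrandom limit. We ask which estimators have this property. We assume that the two populations are not mutually singular, that the sample fraction converges in $(0,1)$ at the usual rate, and that the estimators are symmetric and *stable* under the mixture of the populations: replacing a vanishing fraction of the data has a negligible effect. No moments, smoothness or expansions are assumed. Then a nonrandom limit exists if and only if, under the mixture, the difference converges in law and both estimators are asymptotically sums of the same degenerate $U$-statistics, whose kernels satisfy explicit central limit conditions. The limit is therefore normal. Under unequal allocation, a single estimator sequence with a nondegenerate limit law at a regularly varying rate must have rate index $d/2$ for a positive integer $d$. At the root-$n$ rate it must be asymptotically linear, with an influence function that may drift with $n$.

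*MSC:* Primary 62E20; secondary 62G10, 62E10.
*Keywords:* Asymptotic linearity, Hoeffding decomposition, permutation test.

## 1. Introduction

Two independent i.i.d. samples are observed, $X_1,\dots,X_m$ from $P$ and $Y_1,\dots,Y_n$ from $Q$. Let $Z$ list all $N=m+n$ observations, and let $Z_\pi$ be its rearrangement by a permutation $\pi$. For a function $u$ of the data, write $\operatorname{Av}u=(N!)^{-1}\sum_\pi u(Z_\pi)$. A permutation test compares a statistic $T_N$ with a quantile of
$$\hat R_N(t)=\operatorname{Av}I\{T_N\le t\}.$$
We write $\hat R_N\to_P R$ if $R$ is a nonrandom c.d.f. and $\hat R_N(t)\to R(t)$ in probability at its continuity points. In the two-sample problem we assume
$$m/N-p=O(N^{-1/2}),\qquad 0<p<1, \tag{1.1}$$
and put $q=1-p$ and $\bar P=pP+qQ$.

Since Hoeffding [14], the standard way to analyze the test has been to prove $\hat R_N\to_P R$, so that the critical value can be treated as a constant. Chung and Romano [4] proved this for $T_N=N^{1/2}(\hat\theta_m-\hat\theta_n)$ when the estimator is asymptotically linear under $P$, $Q$ and $\bar P$. Studentization then gives a test that is exact when $P=Q$ and asymptotically valid when only $\theta(P)=\theta(Q)$. Their broader principle is that the permutation distribution of a genuine comparison between samples should resemble its sampling distribution under $\bar P$. Their two cautionary examples use statistics that make no such comparison.

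How far does this principle extend beyond linear estimators? For a difference of sample maxima one expects trouble, because the permutation distribution is governed by a few extreme spacings. For Chernoff's estimator of the mode the answer is less evident, since a growing number of observations contribute and each has negligible influence.

Earlier work mostly gives sufficient conditions. Studentization goes back to Neuhaus [20] and Janssen [16]. Fogarty [9] uses prepivoting instead, and Bertanha and Chung [1] allow influence functions that change with $N$. Both retain asymptotic linearity. The closest converse we know is that of Janssen and Pauls [17]: for *linear* resampling statistics, conditional correctness is equivalent to a central limit theorem. For the bootstrap, related equivalences were proved by Mammen [19] for linear statistics and by Fang and Santos [8] for directionally differentiable functionals. Hartigan [12] characterized the joint asymptotic normality of a statistic and its subsample values.

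Our aim is a converse in which neither the form of the estimator nor its normality is assumed. In Section 2 we show that, for stable statistics and populations that are not mutually singular, a nonrandom limit forces an expansion in asymptotically normal degenerate $U$-statistics. Terms of every order can occur, so linearity is not necessary in general. It is necessary for a root-$n$ estimator under unequal allocation. Section 3 treats arbitrary exact tests and $k$ samples. Section 4 shows that neither stability nor nonsingularity can be dropped.

The idea is as follows. Let $T_N=A_N(X)-B_N(Y)$, and suppose this is asymptotically independent of the unordered data. Then, for a bounded centered function $h$,
$$E\Big[e^{itT_N}\prod_{j\le N}\{1+zN^{-1/2}h(Z_j)\}\Big]$$
is asymptotically constant in $z\in\mathbb C$. It is also a product of two entire functions, one from each sample. For small $t$, neither limiting factor can have a zero, so Hadamard's theorem determines both. Functions $h$ of one observation do not detect all of a nonlinear statistic, and Poisson-type contributions must be ruled out separately. Section 5 states the tools needed for this. The proofs are in the Appendix.

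## 2. Characterization in the two-sample problem

Consider
$$T_N=A_N(X_1,\dots,X_m)-B_N(Y_1,\dots,Y_n),$$
where $A_N$ and $B_N$ are real, measurable and symmetric, and include any normalization. Except in Theorem 2.2, $N$ may run through any infinite set of integers. Let $V_1,V_2,\dots$ be i.i.d. $\bar P$.

A sequence of statistics $A_N$ of $s=s_N$ observations is **stable** under $\bar P$ if
$$A_N(V_1,\dots,V_s)-A_N(V_{j+1},\dots,V_{j+s})\to_P0\quad\text{whenever } j=j_N=o(s).$$

A symmetric kernel is *canonical* if it integrates to zero in each variable. A sequence $\psi=\psi_N$ of real canonical kernels of order $d\ge1$, bounded in $L^2(\bar P^d)$, is **diffuse** if two conditions hold. First, with $v_r=E[\psi^2(V_1,\dots,V_d)\mid V_1,\dots,V_r]$,
$$E[v_rI\{v_r>\varepsilon N^r\}]\to0\qquad(\varepsilon>0,\ 1\le r\le d). \tag{2.1}$$
Second, with the supremum over $f,g$ of unit $L^2$ norm,
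$$\sup_{f,g}\big|E[\psi(V_1,\dots,V_d)f(V_1,\dots,V_r)g(V_{r+1},\dots,V_d)]\big|\to0\qquad(1\le r<d). \tag{2.2}$$
For $d=1$ these reduce to Lindeberg's condition. In general they are central limit conditions of the kind studied in [5, 6, 21]. Put
$$W_s(\psi)=N^{d/2}\binom sd^{-1}\sum_{j_1<\dots<j_d\le s}\psi(V_{j_1},\dots,V_{j_d}).$$
We say that $A_N$ has a **diffuse expansion** with kernels $\psi_1,\psi_2,\dots$ if each $\psi_d=\psi_{d,N}$ is diffuse of order $d$ and, for some constants $a_N$ and every $\varepsilon>0$,
$$\lim_{D\to\infty}\limsup_N\Pr\Big\{\Big|A_N-a_N-\sum_{d\le D}W_s(\psi_d)\Big|>\varepsilon\Big\}=0. \tag{2.3}$$

**Theorem 2.1.** *Assume (1.1) and that $P$ and $Q$ are not mutually singular. For a c.d.f. $R$, the following are equivalent.*

*(i) $A_N$ and $B_N$ are stable under $\bar P$, and $\hat R_N\to_PR$ when the samples come from $P$ and $Q$.*

*(ii) When all observations are i.i.d. $\bar P$, the statistics $A_N$ and $B_N$ have diffuse expansions with the same kernels, and $T_N$ converges in law to $R$.*

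*In this case $R$ is normal, possibly degenerate. So is every subsequential limit law under $\bar P$ of $A_N$ or $B_N$, centered at its median. If $E\psi_d^2\to\sigma_d^2$ for each $d$, then $R$ has variance*
$$\sum_{d\ge1}d!\,(p^{-d}+q^{-d})\,\sigma_d^2. \tag{2.4}$$

**Remark 2.1.** The first term of (2.4) is $\sigma_1^2/(pq)$, the variance in [4, Theorem 2.1]. No condition on the estimators under $P$ or $Q$ separately is needed here.

**Remark 2.2.** Studentization does not change the answer. Suppose $\hat v_N\to_Pv\in(0,\infty)$ under i.i.d. sampling from $\bar P$. By Lemma 5.1 below and Slutsky's theorem for permutation distributions [4, Theorem 5.2], $T_N/\hat v_N$ has a nonrandom permutation limit exactly when $T_N$ does.

**Example 2.1** (Maxima and modes). Let $\bar P$ be uniform. Replacing $j$ of $s$ observations changes their maximum with probability at most $2j/s$, so the normalized maximum is stable. Its limit law is exponential, up to sign.

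Next let $\hat\theta_s$ be the center of an interval of fixed length containing the most observations, with $\bar P$ satisfying the conditions of Chernoff [2]. Then $s^{1/3}(\hat\theta_s-\theta)$ is tight, and it maximizes a local process that converges to Brownian motion with parabolic drift. By the maximal inequality of Kim and Pollard [18], replacing $j$ observations changes that process by $O_P((j/s)^{1/2})$, uniformly on compact sets. The limit process has a unique maximizer, so the estimator is stable. Its limit law is not normal [10].

In both cases, under the assumptions of Theorem 2.1, the permutation distribution of the normalized difference has no nonrandom limit along any subsequence.

When both statistics come from one estimator sequence, unequal sample sizes impose a further restriction.

**Theorem 2.2.** *Let $P$ and $Q$ not be mutually singular, let $p\in(0,1)$ with $p\ne1/2$, and take $m=\lfloor pN\rfloor$ for all large $N$. Let $\hat\theta_s$ be symmetric estimators and let $r_s$ be regularly varying with index $\gamma$. Assume that, under $\bar P$, the sequence $\xi_s=r_s(\hat\theta_s-\theta)$ is stable and has a nondegenerate limit law.*

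*Then the permutation distribution of $r_N[\hat\theta_m(X)-\hat\theta_n(Y)]$ has a nonrandom limit if and only if $d=2\gamma$ is a positive integer and, under $\bar P$,*
$$\xi_s=b+s^{d/2}\binom sd^{-1}\sum_{j_1<\dots<j_d\le s}g_s(V_{j_1},\dots,V_{j_d})+o_P(1). \tag{2.5}$$
*Here $b$ is a constant, $(g_s)$ is diffuse of order $d$ with $s$ in place of $N$, and $E(g_m-g_n)^2\to0$.*

For $r_s=s^{1/2}$, (2.5) reads
$$s^{1/2}(\hat\theta_s-\theta)=b+s^{-1/2}\sum_{j\le s}g_s(V_j)+o_P(1).$$
Thus, in this setting, Chung and Romano's assumption of linearity under the mixture is necessary, up to a constant bias and a drift in the influence function.

**Remark 2.3.** All the possibilities in Theorem 2.2 occur. Let $e_1,e_2,\dots$ be centered, orthonormal and uniformly bounded. The kernels $g_s=J^{-1/2}\sum_{j\le J}e_j^{\otimes d}$, with $J=\lceil\log s\rceil$, give the rate $s^{d/2}$. The choice $g_s=e_1\cos\log\log s+e_2\sin\log\log s$ shows that drift must be allowed.

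Every index $\gamma<1/2$ is excluded. This is consistent with [1], where the two estimators share a bandwidth determined by $N$ and so are not terms of one sequence $\hat\theta_s$.

**Example 2.2** (Equal sample sizes). Let $\bar P$ be uniform on $[0,1]$. Divide the interval into $s$ equal cells, and estimate the integrated squared density by $s$ times the proportion of pairs that share a cell. For $m=n$, the statistic $N^{1/2}(\hat\theta_n-1)$ equals $W_n(\psi)$, where
$$\psi(x,y)=N^{-1/2}\big(nI\{x,y\text{ share a cell}\}-1\big).$$
This kernel is diffuse: $v_1=(n-1)/N$, $v_2\le N$, and the supremum in (2.2) is $N^{-1/2}$. So the permutation distribution has a nonrandom limit, although this root-$n$ estimator has no linear term. Hence Theorem 2.2 needs $p\ne1/2$ in its role of forcing linearity from a common expansion.

## 3. Generalizations

### 3.1. Arbitrary exact tests

One might hope to escape Theorem 2.1 by permuting some other statistic. Call a test $\phi_N$ *exact at level $\alpha$* if $\operatorname{Av}\phi_N\le\alpha$. This includes every permutation test. By completeness of the unordered sample, it also includes every test whose rejection probability equals $\alpha$ for all $P=Q$.

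**Theorem 3.1.** *Assume (1.1) and $P=Q$. Suppose that $A_N$ and $B_N$ are stable and that $T_N$ has a continuous limiting c.d.f. $R$. The following are equivalent.*

*(i) For each $\alpha\in(0,1)$ there are tests $\phi_N$, exact at level $\alpha$, with $E|\phi_N-I\{T_N>R^{-1}(1-\alpha)\}|\to0$.*

*(ii) $A_N$ and $B_N$ have diffuse expansions with the same kernels.*

Thus, for the estimators of Example 2.1, no family of exact tests agrees asymptotically with the large-sample test at all levels.

### 3.2. Contrasts among $k$ samples

Fix $k\ge2$, and let the sample sizes satisfy $n_\nu/N\to p_\nu\in(0,1)$, where $N=\sum_\nu n_\nu$. Let $T_N=\sum_{\nu\le k}A_{\nu,N}$, where $A_{\nu,N}$ is a real symmetric statistic of the $\nu$th sample.

**Theorem 3.2.** *Suppose all observations are i.i.d. $\mu$, where $\mu$ may depend on $N$. Use $\mu$ in place of $\bar P$ in the definitions of Section 2. The following are equivalent.*

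*(i) Each $A_{\nu,N}$ is stable, and $\hat R_N\to_PR$.*

*(ii) The $A_{\nu,N}$ have diffuse expansions whose kernels satisfy $\sum_\nu\psi_d^\nu=0$ for every $d$, and $T_N$ converges in law to $R$.*

This is a nonlinear, asymptotic relative of the Kac–Bernstein theorem, by which independent variables with independent sum and difference are normal. The unordered sample plays the role of the sum.

## 4. Three counterexamples

**Example 4.1** (Stability is needed). Let $P=Q$ be uniform on $[0,1]$, and let $H$ be any c.d.f. Define both $A_N$ and $B_N$ by applying $H^{-1}$ to the fractional part of $2^N$ times the lower sample median.

The fractional parts of the $2^NZ_j$ are i.i.d. uniform and independent of the integer parts. The integer parts determine the ranks with probability tending to one. Under two independent random permutations, the four medians are four distinct observations with probability tending to one. The two permuted statistics are therefore asymptotically independent. By Hoeffding's criterion [4, Theorem 5.1], $\hat R_N$ converges to the law of a difference of two independent variables with c.d.f. $H$. This law need not be normal.

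**Example 4.2** (Nonsingularity is needed). Let $P=\delta_1$, $Q=\delta_0$, $m=\lfloor pN\rfloor$ and $p\ne1/2$. Take $T_N=N(\bar X-p)^2-N(\bar Y-p)^2$. Both terms are stable under $\bar P$. The data are nonrandom, and by the hypergeometric central limit theorem $\hat R_N$ converges to the law of a nonzero multiple of $\chi_1^2$.

A random permutation limit need not produce a wrong level, as the case $P=Q$ shows. It can, however, be accompanied by complete failure.

**Example 4.3** (Nonlinearity only at the mixture). Let $P=N(1,1)$, $Q=N(-1,1)$ and $m=n$. To test equality of absolute means, take
$$T_N=N^{1/2}(|\bar X|-|\bar Y|),\qquad \hat v_N^2=2S_X^2+2S_Y^2.$$
The null hypothesis holds, the estimator is asymptotically linear under $P$ and $Q$, and $T_N/\hat v_N$ is asymptotically standard normal. Under $\bar P$, however, the estimator has a half-normal limit.

Every permutation gives $|T_N(Z_\pi)|\le2N^{1/2}|\bar Z|$, and the observed statistic attains this bound with probability tending to one. Moreover, $\hat v_N^2\to_P4$ for the observed data, whereas $\hat v_N^2\to_P8$ for randomly permuted data. So the two-sided studentized permutation test rejects with probability tending to one.

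## 5. Four technical ingredients

### 5.1. Contiguity of the whole permuted sample

**Lemma 5.1.** *Assume (1.1) and that $P$ and $Q$ are not mutually singular. If $\Pi$ is an independent uniform permutation, then the law of $Z_\Pi$ and $\bar P^N$ are mutually contiguous.*

Chung and Romano [4] use contiguity for a proper fraction of the permuted sample. Han and Niles-Weed [11] bound the $\chi^2$-divergence for general permutation mixtures, which gives contiguity to the i.i.d. law. A converse theorem needs the other direction, so we include a short proof of both.

### 5.2. The algebra of Hoeffding kernels

In the rest of this section the observations are i.i.d. $\mu=\mu_N$ on a space $\mathcal X$, and $\lambda=N\mu$. We use the Fock space description of symmetric statistics, as in Dynkin and Mandelbaum [7].

A *series* is a sequence $f=(f_0,f_1,\dots)$ of complex symmetric kernels $f_d\in L^2(\lambda^d)$. For a tuple $x$ of length $d$, write $f(x)=f_d(x)$, and let $x_I$ denote a subtuple. Define
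$$\langle f,g\rangle=\sum_d\frac1{d!}\int f_dg_d\,d\lambda^d,\qquad (f\diamond g)(x)=\sum_If(x_I)g(x_{I^c}),\qquad \partial_hf(x)=\langle h,f(x,\cdot)\rangle.$$
For $a>0$, put $(\Gamma_af)_d=a^df_d$, $\|f\|_a^2=\langle\Gamma_af,\bar f\rangle$ and $\|f\|=\|f\|_1$. The product $\diamond$ is commutative and associative, $\Gamma_a$ respects it, and $\langle\partial_hf,g\rangle=\langle f,h\diamond g\rangle$. On kernels of fixed orders, these operations are bounded uniformly in $N$.

Every symmetric square-integrable statistic of $s$ observations has a Hoeffding decomposition $U_s(f)=\sum_{I\subset\{1,\dots,s\}}f(V_I)$ with $f_d$ canonical for $d\ge1$. We call $f$ its series. Writing $(s)_d$ for the falling factorial, canonical series satisfy
$$E[U_s(f)U_s(g)]=\sum_d\frac{(s)_d}{N^d}\langle f_d,g_d\rangle. \tag{5.1}$$

The kernels need not converge as $N$ grows. We therefore fix a free ultrafilter $\mathcal U$ on the indices $N$, and take all limits in Lemmas 5.2–5.4 along $\mathcal U$. Bounded numerical sequences and tight sequences of laws then converge. A limit that holds along every $\mathcal U$ is an ordinary limit.

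Let $\mathcal H_d$ be the Hilbert space of norm-bounded sequences of kernels of order $d$, modulo sequences whose norm tends to zero. The operations above pass to $\mathcal H=\prod_d\mathcal H_d$. The exponential $\exp^\diamond$ and logarithm $\log^\diamond$ are defined by their power series, which are finite sums in each order. By (5.1), if $|u|\le1$ and $s/N\to p>0$, the series of $u$ defines an element $f\in\mathcal H$ with $\|f\|_p\le1$.

For $h\in\mathcal H_d$ with $d\ge1$, and $x\in\mathcal X^r$, put
$$\omega_r^h(x)=\int|h(x,y)|^2\lambda^{d-r}(dy).$$

- Call $h$ **primitive** if, for $0<r<d$, its norm as an integral operator from $L^2(\lambda^r)$ to $L^2(\lambda^{d-r})$ tends to zero.
- Call $h$ **spread** if, for $1\le r\le d$, we have $\int_{E_N}\omega_r^h\,d\lambda^r\to0$ whenever $\lambda^r(E_N)$ is bounded. By Markov's inequality, it is equivalent to require $\int\omega_r^hI\{\omega_r^h>\varepsilon\}\,d\lambda^r\to0$ for all $\varepsilon>0$.

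Let $\mathcal P$ be the space of finite sums of primitive kernels. Let $\mathcal G\subset\mathcal P$ consist of the sums whose components are also spread and canonical. After rescaling, (2.1) and (2.2) say exactly that $N^{-d/2}\psi\in\mathcal G$ for every $\mathcal U$. For $h\in\mathcal P$, define
$$F_f(zh)=\sum_{j\ge0}\frac{z^j}{j!}\langle f,h^{\diamond j}\rangle.$$

**Lemma 5.2.** *(i) Products of primitive kernels of total order $d\ge1$ span a dense subspace of $\mathcal H_d$. An element of $\mathcal H_d$ is primitive if and only if it is orthogonal to all such products with at least two factors.*

*(ii) For $g,h\in\mathcal P$, the map $\partial_h$ is a derivation for $\diamond$, $\partial_hg=\langle g,h\rangle$, and $\langle g^{\diamond j},h^{\diamond l}\rangle=I\{j=l\}\,j!\,\langle g,h\rangle^j$.*

*(iii) For $h\in\mathcal P$, the map $f\mapsto F_f(zh)$ is a homomorphism into formal power series in $z$. These maps together determine $f$. If $\|f\|_p\le1$, then $F_f$ is entire on finite-dimensional subspaces of $\mathcal P$, and $|F_f(h)|\le\exp(\|h\|_{1/p}^2/2)$.*

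*(iv) A spread kernel has a representative with $\sup_x\omega_r^h(x)\to0$ for $1\le r\le d$, which may be taken canonical if $h$ is. Sums and products of spread kernels are spread. If $f$ is spread, so are the components of positive order of $\partial_hf$.*

Part (i) is a Hilbert space counterpart of the decomposition of polynomials into asymptotically Gaussian components by Herry, Malicet and Poly [13].

### 5.3. Hermite identities

**Lemma 5.3.** *Let $s/N\to p>0$, let $h\in\mathcal G$ be real, and put $\sigma^2=\|h\|_p^2$.*

*(i) $U_s(h)$ converges in law to $G\sim N(0,\sigma^2)$.*

*(ii) Let $u$ be a symmetric statistic of the same observations, with $|u|\le1$ and series $f$. If $(u_\infty,G)$ is the limit in law of $(u,U_s(h))$, then*
$$F_f(z\Gamma_ph)=E\big[u_\infty e^{zG-\sigma^2z^2/2}\big],\qquad z\in\mathbb C.$$
*In particular, $|F_f(z\Gamma_ph)|\le e^{\sigma^2(\operatorname{Im}z)^2/2}$.*

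*(iii) The series of $e^{iU_s(h)}$ is $e^{-\sigma^2/2}\exp^\diamond(ih)$, and it has $\|\cdot\|_p$-norm one.*

Part (i), and the product formula used to prove it, are of the type developed by Döbler and Peccati [6].

### 5.4. A rigidity result

The next lemma is the main step. It does not assume stability.

**Lemma 5.4.** *In the setting of Theorem 3.2, let $u_\nu$ be a symmetric statistic of the $\nu$th sample, with $|u_\nu|\le1$ and series $f^\nu$.*

*(i) The series of $\operatorname{Av}(u_1\cdots u_k)$ is $\Gamma_{p_1}f^1\diamond\dots\diamond\Gamma_{p_k}f^k$.*

*(ii) If $\operatorname{Av}(u_1\cdots u_k)\to_Pc\ne0$, then*
$$f^\nu=f_0^\nu\exp^\diamond(i\eta^\nu),\qquad\sum_\nu\Gamma_{p_\nu}\eta^\nu=0,$$
*where $\eta_0^\nu=0$ and each $\eta_d^\nu$, $d\ge1$, is a real element of $\mathcal G$.*

Applying Hadamard's theorem to a zero-free transform is the device behind Cramér's decomposition theorem and Hudson's theorem [15]. The proof also uses an argument of Choquet–Deny type [3], to show that inserting a rare configuration into a sample has no effect.

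## 6. Conclusion

For stable statistics and populations that are not mutually singular, the principle that a permuted difference behaves like a difference under the mixture is confined to Gaussian limits. It holds for common diffuse expansions of all orders, and for nothing else. Under unequal allocation, a single estimator sequence as in Theorem 2.2 can use only one order, which its rate determines. For root-$n$ estimators, this identifies linearity under the mixture as the essential hypothesis in [4]. Mutually singular populations, and statistics that are not sums over samples, lie outside this characterization.

## Appendix: Proofs

### Proof of Lemma 5.1

Draw $N$ independent Bernoulli$(p)$ labels. Draw $V_j$ from $P$ or $Q$ according as its label is one or zero, and let $L$ be the sum of the labels. Given $L=m$, the vector $V$ has the law of $Z_\Pi$. The likelihood ratio with respect to $\bar P^N$ is therefore
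$$\Lambda_N=\Pr(L=m\mid V)/\Pr(L=m).$$
Given $V$, the labels are independent with success probabilities $w(V_j)$, where $w=p\,dP/d\bar P$. Write $\operatorname{Var}w(V_1)=\rho pq$. Then $E[w(1-w)]=(1-\rho)pq$, which is positive because $P$ and $Q$ are not mutually singular.

A sum $L$ of independent Bernoulli variables with mean $a$ and variance $b^2$ satisfies
$$\sup_l\big|b\Pr(L=l)-\varphi((l-a)/b)\big|\le C/b,$$
where $\varphi$ is the standard normal density and $C$ is universal (Platonov's bound; see [22]). Pass to a subsequence on which $(m-Np)/\sqrt{Npq}\to x$. Apply this bound to the numerator and denominator, together with the central limit theorem for $\sum w(V_j)$ and the law of large numbers for $\sum w(V_j)(1-w(V_j))$. This gives
$$\Lambda_N\Rightarrow\frac1{\varphi(x)\sqrt{1-\rho}}\,\varphi\Big(\frac{x-\sqrt\rho\,G}{\sqrt{1-\rho}}\Big),\qquad G\sim N(0,1).$$
The limit is positive and has mean one. Le Cam's first lemma gives mutual contiguity. ∎

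### Proof of Lemma 5.2

(i) For $f\in\mathcal H_r$ and $g\in\mathcal H_{d-r}$,
$$\langle h,f\diamond g\rangle=\frac1{r!(d-r)!}\int h(x,y)f(x)g(y)\,d\lambda^d.$$
For each $N$ we may choose symmetric $f,g$ that nearly attain the operator norm of $h$. Hence the primitive kernels form the orthogonal complement of all products of two kernels of positive order. Induction on $d$ gives both assertions.

(ii) Let $h$ be primitive of order $d$. Then
$$\partial_h(f\diamond g)(x)=\frac1{d!}\sum_I\sum_{J\subset\{1,\dots,d\}}\int h(y)f(x_I,y_J)g(x_{I^c},y_{J^c})\,\lambda^d(dy).$$
If $0<|J|<d$, the integral is bounded by an operator norm of $h$ times the $L^2$ norms of $f(x_I,\cdot)$ and $g(x_{I^c},\cdot)$. Its $L^2$ norm in $x$ thus tends to zero. The remaining terms give $\partial_hf\diamond g+f\diamond\partial_hg$.

If $g$ is primitive of order greater than $d$, its vanishing operator norm gives $\partial_hg=0$. By linearity, $\partial_hg=\langle g,h\rangle$ for $g,h\in\mathcal P$. The last formula follows from $\langle f,h^{\diamond l}\rangle=(\partial_h^lf)_0$.

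(iii) The homomorphism property is Leibniz's rule. Determination of $f$ follows from (i) by polarization. By (ii), the elements $(\Gamma_{p^{-1/2}}h)^{\diamond j}$ are orthogonal, with squared norms $j!\|h\|_{1/p}^{2j}$. Pairing them with $\Gamma_{p^{1/2}}f$ gives locally uniform convergence and the bound.

(iv) Choose $\varepsilon_N\to0$ so slowly that $\int\omega_r^hI\{\omega_r^h>\varepsilon_N\}\,d\lambda^r\to0$ for every $r$. Set $h$ to zero on tuples having a subtuple in one of the sets $\{\omega_r^h>\varepsilon_N\}$. This does not change its class in $\mathcal H_d$, and makes $\omega_r^h\le\varepsilon_N$. Centering in every variable increases $\sup\omega_r^h$ by at most a factor $4^r$.

Conversely, any kernel with $\sup\omega_r^h\to0$ for all $r$ is spread. With such representatives, the closure properties follow from Fubini's theorem and the Cauchy–Schwarz inequality. ∎

### Proof of Lemma 5.3

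We first show that, for canonical $g$ with finitely many nonzero components,
$$U_s(h)U_s(g)=U_s(h\diamond g+\partial_{\Gamma_ph}g)+o_P(1). \tag{A.1}$$
By linearity, assume $h$ and $g$ have orders $d$ and $e$. Represent $h$ as in Lemma 5.2(iv).

Consider a product $h(V_I)g(V_J)$ with $|I\cap J|=r$. In each shared variable, split it into its expectation and its centered part. Collect the terms in which $l$ shared variables are integrated out. They form $U_s$ of a canonical kernel of order $b=d+e-r-l$, namely
$$\binom{s-b}{l}N^{-l}\sum C_{x_0}\int h(x_0,x_1,y)g(x_0,x_2,y)\,\lambda^l(dy).$$
The sum is over splittings of the $b$ arguments into $x_0,x_1,x_2$ of lengths $r-l$, $d-r$, $e-r$, and $C_{x_0}$ centers in the variables $x_0$. There are four cases.

- If $l<r$, the squared $L^2$ norm of the integral is at most $\sup\omega_{r-l}^h\int|g|^2d\lambda^e$, which tends to zero.
- If $0<l=r<d$, the norm tends to zero because $h$ is primitive.
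- If $r=0$, the kernel is $h\diamond g$.
- If $l=r=d$, the kernel equals $p^d\partial_hg$ in $\mathcal H$.

This proves (A.1).

Now $\partial_{\Gamma_ph}h^{\diamond j}=j\sigma^2h^{\diamond(j-1)}$. By induction, $U_s(h^{\diamond j})=H_j(U_s(h))+o_P(1)$, where $H_0=1$ and $H_{j+1}(x)=xH_j(x)-j\sigma^2H_{j-1}(x)$. These are the Hermite polynomials with generating function $e^{zx-\sigma^2z^2/2}$.

For $j\ge1$, the variables $U_s(h^{\diamond j})$ are centered and bounded in $L^2$. Hence $EH_j(G)=0$. So $G$ has the moments of $N(0,\sigma^2)$, which proves (i). Uniform integrability and (5.1) also give $E[u_\infty H_j(G)]=\langle f,(\Gamma_ph)^{\diamond j}\rangle$. Summing the Hermite series in $L^2$ proves (ii).

For (iii), let $f$ be the series of $e^{iU_s(h)}$, and put $g=e^{-\sigma^2/2}\exp^\diamond(ih)$. Lemma 5.2(ii) gives $\|g\|_p=1$. Part (ii) with $z=-i$ gives $\langle f,\Gamma_p\bar g\rangle=1$. Since $\|f\|_p\le1$, we conclude that $f=g$. ∎

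### Proof of Lemma 5.4

(i) Multiply the Hoeffding decompositions and average over permutations. The resulting kernel of order $d$ is
$$\sum_{(I_1,\dots,I_k)}\frac{\prod_\nu(n_\nu)_{|I_\nu|}}{(N)_d}\prod_\nu f^\nu(x_{I_\nu}),$$
summed over ordered partitions of $\{1,\dots,d\}$ with empty parts allowed. The coefficient tends to $\prod_\nu p_\nu^{|I_\nu|}$.

(ii) The convergence also holds in $L^2$. By (5.1), part (i) and Lemma 5.2(iii),
$$\Gamma_{p_1}f^1\diamond\dots\diamond\Gamma_{p_k}f^k=c,\qquad\prod_\nu F_{f^\nu}(\Gamma_{p_\nu}h)=c\quad(h\in\mathcal P). \tag{A.2}$$
Thus no $F_{f^\nu}$ has a zero on $\mathcal P$. Below, $u,f,p,s$ stand for $u_\nu,f^\nu,p_\nu,n_\nu$, with $\nu$ arbitrary.

*Step 1: inserting a rare configuration has no average effect.* For $x\in\mathcal X^j$, put $\tau_xf=\sum_If(x_I,\cdot)$. For each $N$, this is the series of $u(x,\cdot)$, a statistic of $s-j$ observations bounded by one. Hence
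$$\sum_d\frac{(s-j)_d}{N^d}\|(\tau_xf)_d\|^2\le1. \tag{A.3}$$

Fix $r\ge1$. Let $\kappa=\kappa_N$ be uniformly bounded symmetric probability densities with respect to $\lambda^r$. Suppose their marginal densities $\kappa^{(j)}$ on $\mathcal X^j$ tend uniformly to zero for $0<j<r$. Put $g=r!\kappa\in\mathcal H_r$. By Cauchy–Schwarz, the operator norms of $\kappa$ are at most $(\sup\kappa^{(j)}\sup\kappa^{(r-j)})^{1/2}$. So $g$ is primitive.

Define $Kf=\int\tau_xf\,\kappa(x)\lambda^r(dx)$. The proper marginals have $L^2$ norms tending to zero, so $K=1+\partial_g$ on $\mathcal H$. Since $\tau_x\tau_y=\tau_{(x,y)}$, (A.3) and convexity give $\|K^jf\|_p\le1$ for every $j$.

Fix $h\in\mathcal P$. The $j$th derivative at zero of $e^zF_f(h+zg)$ is $F_{K^jf}(h)$, which is bounded uniformly in $j$. Therefore $|e^zF_f(h+zg)|\le C_he^{|z|}$. This function has no zeros, so Hadamard's theorem gives
$$F_f(h+zg)=F_f(h)e^{(\beta-1)z},\qquad|\beta|\le1.$$
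Apply this to each $f^\nu$ at the point $\Gamma_{p_\nu}h$. By (A.2), $\sum_\nu p_\nu^r(\beta_\nu-1)=0$. As all $\beta_\nu$ lie in the closed unit disc, they all equal one. Thus $F_{\partial_gf}(h)=0$ for every $h\in\mathcal P$, and so $Kf=f$.

*Step 2: it has no effect in mean square.* Fix $e\ge0$. Draw $x^1,\dots,x^j$ independently from $\kappa$, and put $M=(\tau_{(x^1,\dots,x^j)}f)_e$. The variables $E[M\mid x^l]-EM$ are projections of $M$ on mutually orthogonal subspaces. Bessel's inequality and (A.3) give
$$j\int\big\|(\tau_xK^{j-1}f-K^jf)_e\big\|^2\kappa(x)\lambda^r(dx)\le p^{-e}+o(1).$$
Because $\kappa$ and its marginals are bounded, the map $f\mapsto(\tau_xf)_e$ is bounded, uniformly in $N$, from the components of order at most $e+r$ into kernel-valued $L^2(\kappa)$. By Step 1, we may therefore replace $K^{j-1}f$ and $K^jf$ by $f$ in the limit. Since $j$ is arbitrary,
$$\int\|(\tau_xf-f)_e\|^2\kappa(x)\lambda^r(dx)\to0.$$
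The terms $f(x_I,\cdot)$ with $0<|I|<r$ are negligible here, because $\sup\kappa^{(|I|)}\to0$. Consequently
$$\int\omega_r^{f_d}\,\kappa\,d\lambda^r\to0\qquad(d\ge r). \tag{A.4}$$

*Step 3: every $f_d$ is spread.* Write $\omega_r=\omega_r^{f_d}$. We prove by induction on $r$ that $\int_E\omega_r\,d\lambda^r\to0$ whenever $E=E_N$ has bounded measure. By enlarging $E$, we may assume it is symmetric.

For $0<j<r$, let $B_j$ be the set of $x\in\mathcal X^j$ for which the section $\{y:(x,y)\in E\}$ has measure greater than $\delta$. Then $\lambda^j(B_j)\le\lambda^r(E)/\delta$. Remove from $E$ all tuples having a subtuple in some $B_j$, and call the remaining set $E'$. By induction, $\int_{E\setminus E'}\omega_r\,d\lambda^r\to0$ for each fixed $\delta>0$. This stays true for some $\delta_N\to0$, which we now use. All proper sections of $E'$ then have measure at most $\delta_N$. When $r=1$, simply take $E'=E$.

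If $\lim\lambda^r(E')>0$, apply (A.4) with $\kappa=I_{E'}/\lambda^r(E')$. If $\lambda^r(E')\to0$, it suffices to note that $\omega_r$ is uniformly bounded. This follows from (A.3) and the identity $f(x,\cdot)=\sum_I(-1)^{r-|I|}\tau_{x_I}f$. The induction is complete.

*Step 4: the logarithm is primitive and imaginary.* Put $\ell=\log^\diamond(f/f_0)$. By Step 3 and Lemma 5.2(iv), its components are spread and canonical. For $h\in\mathcal P$, the function $F_f(zh)$ is entire, zero-free and of order at most two. Its logarithm is thus a polynomial of degree at most two. By the homomorphism property,
$$F_f(zh)=f_0\exp\big\{z\langle\ell,h\rangle+\tfrac12z^2\langle\ell,h\diamond h\rangle\big\}, \tag{A.5}$$
and $\langle\ell,h^{\diamond j}\rangle=0$ for $j\ge3$. By polarization, $\ell$ is orthogonal to every product of three or more primitive kernels. Lemma 5.2(i) and (iv) now show that
$$(\partial_h\ell)_d\in\mathcal G\qquad(h\in\mathcal P,\ d\ge1). \tag{A.6}$$

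Let $h\in\mathcal G$ be real. Lemma 5.3(ii) bounds every factor in (A.2) by one on real elements of $\mathcal G$. Hence $|c|\le|F_f(xh)|\le1$ for real $x$, and both coefficients in the exponent of (A.5) are imaginary. The same lemma bounds $F_f(zh)$ on the line $\operatorname{Im}z=1$, which forces the quadratic coefficient to vanish. By polarization, $\langle\ell,g\diamond h\rangle=0$ for all $g,h\in\mathcal G$.

For $h\in\mathcal G$, the components in (A.6) are therefore orthogonal to $\mathcal G$, and so vanish. This gives $\langle\ell,g\diamond h\rangle=0$ for $g\in\mathcal P$ and $h\in\mathcal G$. Applying (A.6) to $\partial_g\ell$ in the same way extends the identity to all $g,h\in\mathcal P$. By Lemma 5.2(i), each $\ell_d$ is primitive, so $\ell_d\in\mathcal G$.

Finally, $\langle\ell,h\rangle$ is imaginary for $h=\operatorname{Re}\ell_d$, which forces $\operatorname{Re}\ell_d=0$. Thus $\ell=i\eta$ as claimed. Taking logarithms in (A.2) gives $\sum_\nu\Gamma_{p_\nu}\eta^\nu=0$. ∎

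### Proof of Theorem 3.2

*(i) implies (ii).* Taking expectations shows that $T_N\Rightarrow R$. The summands are independent, so by symmetrization each $A_{\nu,N}$, centered at a median, is tight. Let $c(t)$ be the characteristic function of $R$, and choose $t_0>0$ such that $c$ has no zero on $[0,t_0]$. We have $\operatorname{Av}e^{itT_N}\to_Pc(t)$. Fix $\nu$, and write $A,s,p$ for $A_{\nu,N},n_\nu,p_\nu$.

Let $b_{d,N}$ be the variance of the Hoeffding component of order $d$ of $u=e^{itA}$. We claim that
$$\varepsilon_D(t):=\limsup_N\sum_{d>D}b_{d,N}\to0\qquad(D\to\infty). \tag{A.7}$$
If $u'$ is obtained by replacing $j$ observations with independent copies, then
$$E|u-u'|^2=2\sum_db_{d,N}\Big[1-\frac{(s-j)_d}{(s)_d}\Big]\ge2(1-e^{-jD/s})\sum_{d>D}b_{d,N}.$$
If (A.7) failed, taking $j=\lceil s/D\rceil$ along a subsequence with $D\to\infty$ would contradict stability.

Fix $\mathcal U$ and $t\in(0,t_0]$. By Lemma 5.4, the series of $e^{itA}$ is $f=f_0\exp^\diamond(i\eta(t))$, and $|f_0|\ge|c(t)|$. The orthogonal projection of $f_d$ on the primitive kernels is $if_0\eta_d(t)$. Hence
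$$\sum_{d>D}p^d\|\eta_d(t)\|^2\le\varepsilon_D(t)/|c(t)|^2. \tag{A.8}$$
Let $\eta^D(t)$ be the sum of the first $D$ components, and put $\sigma_D^2=\|\eta^D(t)\|_p^2$. Up to order $D$, the series $f$ agrees with $f_0\exp^\diamond(i\eta^D(t))$. Therefore $1-\varepsilon_D(t)\le|f_0|^2e^{\sigma_D^2}$. Also $F_f(-i\Gamma_p\eta^D(t))=f_0e^{\sigma_D^2}$. Lemma 5.3(ii) thus gives
$$\lim_{\mathcal U}\big|E\exp\{itA-iU_s(\eta^D(t))\}\big|=|f_0|e^{\sigma_D^2/2}\ge\sqrt{1-\varepsilon_D(t)}. \tag{A.9}$$

Take the joint limit in law of $A-\operatorname{med}A$ and the countable family $U_s(\eta^D(t_0/j))$, $j,D\ge1$. Denote it by $(A_\infty,(G_{j,D}))$. By Lemma 5.3(i) and the Cramér–Wold device, the $G_{j,D}$ are jointly normal and centered. By (A.8), they converge in $L^2$ as $D\to\infty$, to limits $G_j$. By (A.9), $t_0A_\infty/j-G_j$ lies almost surely in a fixed coset of $2\pi\mathbb Z$.

It follows that the centered normal variable $jG_j-G_1$ has a discrete law, so it is zero. Then $t_0A_\infty-G_1$ lies in a fixed coset of $2\pi j\mathbb Z$ for every $j$, so it is constant. The constant is zero because $A_\infty$ has median zero. Thus $A_\infty=G_1/t_0$.

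We can now define the kernels without reference to $\mathcal U$. For each large $N$, let $f$ be the series of $e^{it_0A}$, and set
$$\psi_d^\nu=t_0^{-1}N^{-d/2}\binom sd\operatorname{Im}\big[\log^\diamond(f/f_0)\big]_d.$$
These kernels are canonical. They are bounded in $L^2(\mu^d)$, since $|f_0|\ge|Ee^{it_0T_N}|$ is bounded away from zero. Lemma 5.4 holds for every $\mathcal U$, so they are diffuse, and $\sum_\nu\psi_d^\nu\to0$ in $L^2$. Along every $\mathcal U$,
$$A-\operatorname{med}A-\sum_{d\le D}W_s(\psi_d^\nu)\Rightarrow N(0,\delta^2),\qquad\delta^2\le\frac{\varepsilon_D(t_0)}{t_0^2|c(t_0)|^2}. \tag{A.10}$$
The bound does not depend on $\mathcal U$, so (2.3) follows. Replacing $\psi_d^k$ by $-\sum_{\nu<k}\psi_d^\nu$ makes the sum exactly zero and preserves (A.10).

*(ii) implies (i).* Replacing $j$ of $s$ observations changes $W_s(\psi_d)$ in mean square by at most $2(dj/s)\operatorname{Var}W_s(\psi_d)$. With (2.3), this gives stability.

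Fix $t$, $D$ and $\mathcal U$. Write $\sum_{d\le D}W_{n_\nu}(\psi_d^\nu)=U_{n_\nu}(h^\nu)$. Then $h^\nu\in\mathcal G$ and $\sum_\nu\Gamma_{p_\nu}h^\nu=0$. Put $u_\nu=\exp\{itU_{n_\nu}(h^\nu)\}$. By Lemmas 5.3(iii) and 5.4(i), each fixed Hoeffding component of positive order of $\operatorname{Av}(u_1\cdots u_k)$ tends to zero.

Since the series of $u_\nu$ has $\|\cdot\|_{p_\nu}$-norm one, the limiting variance of its components above order $D'$ tends to zero as $D'\to\infty$. By independence, the same holds for the product. It also holds for the permutation average, because $\operatorname{Av}$ is a contraction that preserves order. So the variance of $\operatorname{Av}(u_1\cdots u_k)$ tends to zero along every $\mathcal U$.

Letting $D\to\infty$ and using (2.3), we obtain $\operatorname{Var}(\operatorname{Av}e^{itT_N})\to0$. Hence $\operatorname{Av}e^{itT_N}\to_Pc(t)$ for every $t$. The values of $T_N$ at two independent random permutations therefore converge to independent variables with law $R$. Hoeffding's criterion [4, Theorem 5.1] gives $\hat R_N\to_PR$. ∎

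### Proof of Theorem 2.1

Since $\hat R_N$ is a symmetric function of the data, Lemma 5.1 shows that $\hat R_N\to_PR$ under $(P,Q)$ if and only if this holds under $\bar P^N$. Apply Theorem 3.2 to $A_N$ and $-B_N$.

For the last assertions, pass to a subsequence on which $E\psi_d^2\to\sigma_d^2$ for all $d$. By Lemma 5.3(i), the sum of the $W_m(\psi_d)$ over any finite set of orders is asymptotically centered normal, with variance the corresponding sum of the $d!p^{-d}\sigma_d^2$. By (2.3), these variances satisfy the Cauchy criterion, and
$$A_N-a_N\Rightarrow N\Big(0,\sum_dd!\,p^{-d}\sigma_d^2\Big).$$
The same holds for $B_N$ with $q$ in place of $p$. Independence gives the normality of $R$ and (2.4). ∎

### Proof of Theorem 2.2

Put $A_N=(r_N/r_m)\xi_m$ and $B_N=(r_N/r_n)\xi_n$. The two ratios tend to $p^{-\gamma}$ and $q^{-\gamma}$. If (2.5) holds with $d=2\gamma$, both statistics have diffuse expansions with the single kernel $g_m$, and Theorem 2.1 applies.

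Conversely, suppose there is a nonrandom limit. By Theorem 2.1, $\xi_s\Rightarrow N(b,\sigma^2)$ with $\sigma>0$. Truncate $\xi_s$ at a level that tends to infinity slowly enough, and center the result. This gives $\zeta_s=\xi_s-b+o_P(1)$ with $E\zeta_s=0$ and $E\zeta_s^2\to\sigma^2$.

Take the kernels $\psi_d$ in (A.10). Along any ultrafilter, both $\zeta_m$ and $\sum_{d\le D}W_m(\psi_d)$ converge in law together with their second moments. Their squares are thus uniformly integrable along it, and (A.10) yields
$$\lim_{D\to\infty}\limsup_NE\Big[p^{-\gamma}\zeta_m-\sum_{d\le D}W_m(\psi_d)\Big]^2=0. \tag{A.11}$$
The same holds with $(q,n)$ in place of $(p,m)$.

Let $w_d(s)$ be the variance of the Hoeffding component of order $d$ of $\zeta_s$. Projecting (A.11) and its counterpart on order $d$ gives
$$p^{d-2\gamma}w_d(m)=d!\,E\psi_d^2+o(1)=q^{d-2\gamma}w_d(n)+o(1).$$
As $N$ increases, both $m$ and $n$ run through all large integers. Hence $\bar w_d=\limsup_sw_d(s)$ satisfies
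$$p^{d-2\gamma}\bar w_d=q^{d-2\gamma}\bar w_d.$$
Since $p\ne q$, we have $\bar w_d=0$ unless $d=2\gamma$.

Equation (A.11) also gives $\lim_D\limsup_s\sum_{d>D}w_d(s)=0$. Because $\sigma>0$, the number $d=2\gamma$ must be a positive integer, and $\zeta_s$ is asymptotically equal in $L^2$ to its component of order $d$. This is (2.5).

Finally, (A.11) and its counterpart show that $g_m-\psi_d\to0$ and $g_n-\psi_d\to0$ in $L^2$. Diffuseness is unaffected by such perturbations, or by replacing $N$ with a comparable index. The assertions about $g_s$ follow. ∎

### Proof of Theorem 3.1

Under (ii), Theorem 2.1 gives $\hat R_N\to_PR$, with $R$ normal and nondegenerate. The permutation quantiles converge in probability, so the permutation test based on $T_N$ satisfies (i).

Under (i), put $t=R^{-1}(1-\alpha)$. Then
$$1-\hat R_N(t)\le\alpha+\operatorname{Av}|\phi_N-I\{T_N>t\}|.$$
The last term tends to zero in mean, and the mean of the left side tends to $\alpha$. Hence $\hat R_N(t)\to1-\alpha$ in $L^1$. Since $\alpha$ is arbitrary, monotonicity gives $\hat R_N\to_PR$, and Theorem 2.1 gives (ii). ∎
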